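# HOW MANY VECTORS MUST ENTER THE BASIS IN A SEMI-DEFINITE PIVOT?

Claude

*Autonomous unpublished manuscript*

We study semi-definite programs with one real $(n,n)$ matrix variable, $m$ equations and compact level sets. We ask how many new vectors a Simplex pivot must add to the range of a non-optimal basic solution in order to improve it. In the worst case the answer is the Barvinok–Pataki rank, about $\sqrt{2m}$. For arbitrary constraint matrices and almost every right-hand side, it is at most $\lfloor\sqrt{m+1}\rfloor$, and this is sharp for $n\ge 2\sqrt{m+1}+3$. For almost every system of constraints, it lies between $\mu-\sqrt\mu$ and $\mu$, where $\mu=\min(r_-+1,n-r_-)$ and $r_-\le\lceil 2m/n\rceil$ is the *lower* end of the Pataki range. It is exactly two when $3\le m\le n$. For such generic constraints, a greatest-improvement Simplex algorithm with at most $\mu$ entering vectors converges globally. If the optimum is unique and strictly complementary, the rate is linear, and some finite sequence of such improving pivots ends exactly at the optimum.

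KEYWORDS: Semi-definite programming, Simplex algorithm, degeneracy, Pataki range

## 1. INTRODUCTION

Lasserre [6] and Pataki [8] carried basic solutions, reduced costs and pivots over from linear programming (LP) to semi-definite programming. At a basic solution that is non-degenerate in the sense of [6], one eigenvector of the reduced cost yields an improving pivot. For a single matrix variable, however, non-degeneracy means $m=r(r+1)/2$, where $r$ is the rank. Degeneracy is therefore the normal situation, and perturbing the data does not remove it.

At a degenerate vertex, the entering matrix in [6] comes from an auxiliary semi-definite program. It is observed there that, in LP, this step needs at most $s+1$ variables when $s$ basic variables vanish. We ask for the corresponding number in semi-definite programming.

The only general bound that we can extract from the literature is about $\sqrt{2m}$. It comes from the rank theorem of Barvinok [2] and Pataki [9]. Zhadan [13] lets the off-diagonal block take part in degenerate pivots and proves local convergence. Low-rank feasible steps with linear convergence are known for a single trace constraint [5]. The Burer–Monteiro thresholds of [4], [12] concern the rank of the whole iterate, and are again about $\sqrt{2m}$.

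For programs with compact level sets, this paper establishes:

- the exact effect of perturbing the right-hand side: the required number of entering vectors falls to $\lfloor\sqrt{m+1}\rfloor$ (for $n\ge2\sqrt{m+1}+3$);
- a bound of order $1+m/n$ for generic constraints, valid simultaneously at all vertices and for all objectives, with an asymptotically matching lower bound on an open set of data;
- global convergence, for generic constraints, of a conceptual Simplex algorithm restricted to such pivots;
- a linear rate, and a *finite* improving pivot path, when in addition the optimum is unique and strictly complementary. The convergence proved in [6] is asymptotic and has no rate.

For example, when $n=m=10^4$ the sharp number is $140$ for arbitrary data, $100$ for a generic right-hand side, and $2$ for generic constraints.

## 2. NOTATION AND PRELIMINARIES

The following notation is used throughout.

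- $X$: the real symmetric $(n,n)$ matrices, with $\langle x,y\rangle=\operatorname{trace}(xy)$.
- $t(r):=r(r+1)/2$.
- $T$: a linear map of $X$ onto $R^m$, where $1\le m<t(n)$. Its null space is $N(T)$ and its adjoint is $T^*$.
- $d(r):=t(r)+r(n-r)-m$.
- $r_-:=\min\{r: d(r)\ge0\}$ and $r_+:=\max\{r:t(r)\le m\}$: the two ends of the Pataki range [1], [7]. Both lie in $[1,n-1]$, and $m/n\le r_-\le\lceil2m/n\rceil$.
- $\mu:=\min(r_-+1,\,n-r_-)$.
- $u_{11},u_{21},u_{22}$: the blocks of $u\in X$ in an orthonormal basis adapted to $\operatorname{range}x\oplus\ker x$, where $x\succeq0$ is the point under discussion. We write $r=\operatorname{rank}x$ and $q=n-r$, so $u_{21}$ is a $(q,r)$ matrix.
- $D(x):=\{u:u_{21}=0,\ u_{22}=0\}$ and $S(x):=D(x)+N(T)$, as in [6].
- $s(x):=m-\dim TD(x)$: the *degeneracy* of $x$. It is the codimension of $S(x)$.
- $\nu(x,x'):=\operatorname{rank}(x+x')-\operatorname{rank}x$, for $x,x'\succeq0$.

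Thus $\nu(x,x')$ is the number of vectors that must be added to the range of $x$ to support $x'$, and
$$\nu(x,x')=\operatorname{rank}x'_{22}=\operatorname{rank}\,[\,x'_{21}\mid x'_{22}\,].\tag{1}$$

The program under study is
$$EP:\qquad \max\{\langle c,x\rangle : Tx=b,\ x\succeq0\}.$$

ASSUMPTION A: *For every real $\alpha$, the feasible solutions of value at least $\alpha$ form a compact set.*

This assumption is always in force. For feasible $x$, let $\Delta(x)$ be the optimal value minus $\langle c,x\rangle$.

A feasible $x$ is *basic*, that is, an extreme point, if and only if $D(x)\cap N(T)=\{0\}$ [6]. Then $s(x)=m-t(r)$, which gives the bound $r\le r_+$ of [2], [9]. Every feasible $x'$ can be *purified*: an optimal extreme point of the face of feasible solutions in $D(x')$ is basic, is at least as good as $x'$, and has its range inside that of $x'$.

A *$k$-pivot* is a move from a basic solution $x$ to a basic solution $x'$ with $\nu(x,x')\le k$. For a non-optimal basic solution $x$, put
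$$\kappa(x):=\min\{\nu(x,x'): x'\text{ feasible},\ \langle c,x'\rangle>\langle c,x\rangle\}\ \ge1 .$$
By purification, $\kappa(x)$ is the least $k$ for which an improving $k$-pivot exists.

*Remark 2.1:* These are exactly the pivots of [6] whose entering matrix has rank at most $k$. There one chooses $h\succeq0$ in $S(x)$, moves as far as possible along $h-P_Dh$, and purifies. Here $P_D$ is the projection on $D(x)$ along $N(T)$. The resulting point has $\nu\le\operatorname{rank}h$. Conversely, given $x'\ne x$, replace its block $x'_{11}$ by $x_{21}'^{\,T}(x'_{22})^{+}x'_{21}$, where $+$ denotes the pseudo-inverse. This gives $h\succeq0$ in $S(x)$, of rank $\nu(x,x')$, with $h-P_Dh=x'-x$. If $x'$ is basic, the move stops at $x'$.

## 3. THE NUMBER OF ENTERING VECTORS

Say that *$k$ vectors suffice* for $(T,b)$ if $\kappa(x)\le k$ for every $c$ satisfying Assumption A and every non-optimal basic solution $x$. For given $n$ and $m$, we consider the least $k$ that suffices in each of three settings:

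- $K_0$: for every $(T,b)$;
- $K_1$: for every $T$ and, given $T$, almost every $b$;
- $K_2$: for almost every $(T,b)$.

All three are at least $1$, because an open set of data has a compact feasible set of positive dimension.

THEOREM 3.1.

*(a) $K_0=r_+$.*

*(b) $K_1\le\lfloor\sqrt{m+1}\rfloor$, with equality if $n\ge2\sqrt{m+1}+3$.*

*(c) $\mu-\sqrt\mu\le K_2\le\mu$. Moreover, $K_2\ge\mu-1$ if $n\ge3r_-$, and $K_2=\mu$ if $d(r_-)\le|n-2r_--1|$. In particular, $K_2=2$ if $3\le m\le n$.*

Part (a) is an easy consequence of [2], [9] and serves as the benchmark. The proof of the theorem occupies the rest of this section.

### 3.1. Arbitrary Data

We first apply the rank theorem to the auxiliary program of [6].

PROPOSITION 3.2. *Every non-optimal basic solution satisfies $t(\kappa(x))\le s(x)+1$.*

*Proof.* On $S(x)$, consider the reduced cost $\pi(h):=\langle c,h-P_Dh\rangle$. A better feasible solution $x'$ belongs to $S(x)$ and has $P_Dx'=x$, so $\pi(x')>0$. Hence $\pi$ is positive at some extreme point $h$ of
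$$\{h\in S(x):h\succeq0,\ \operatorname{trace}h=1\}.$$
This set is defined by $s(x)+1$ equations, so $t(\operatorname{rank}h)\le s(x)+1$. For small $\theta>0$, the point $x+\theta(h-P_Dh)$ is feasible and better than $x$. □

*Proof of Theorem 3.1(a).* An optimal basic solution has rank at most $r_+$, so $K_0\le r_+$.

For the converse, let $J=\{2,\dots,r_++1\}$. Require that $\operatorname{trace}x=1$, that the principal submatrix $x_{JJ}$ be a multiple $\tau I$ of the identity, and that the entry $(1,j)$ vanish for $m-t(r_+)\le r_+$ indices $j\in J$. These are $m$ independent equations. Maximize $\tau$. The basic solution $e_1e_1^T$ is not optimal. Every better solution has $\tau>0$, hence $\nu\ge r_+$ by (1). □

### 3.2. Completing a Degenerate Basis

A *completion* of a feasible $x$ is a linear space $\mathcal E$ of $(q,r)$ matrices such that
$$T\{u\in X: u_{21}\in\mathcal E,\ u_{22}=0\}=R^m .$$
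Its *rank* is the largest rank of its elements. A completion provides a local substitute for the Simplex dictionary.

LEMMA 3.3. *Let the feasible solution $\bar x$ have rank $r$ and a completion of rank at most $k-1$. There is an analytic chart $\Psi(\xi,Y)$ of the affine space $\{Tx=b\}$, with $\xi\in R^{d(r)}$, $Y$ symmetric of order $q$ and $\Psi(0,0)=\bar x$, with the following properties.*

*(i) $Y$ is the Schur complement of the upper left block of $\Psi(\xi,Y)$. In particular, $\Psi(\xi,Y)$ is feasible if and only if $Y\succeq0$.*

*(ii) For $Y,Y'\succeq0$,*
$$\nu\big(\Psi(\xi,Y),\Psi(\xi',Y')\big)\le k-1+\#\{i:\xi_i\ne\xi'_i\}+\nu(Y,Y').\tag{2}$$

*Proof.* Let $\bar H=\bar x_{11}\succ0$. The matrices near $\bar x$ are parametrized by
$$\Phi(H,B,Y)=\begin{bmatrix}H&HB^T\\ BH&BHB^T+Y\end{bmatrix}.\tag{3}$$
At $(\bar H,0,0)$, the derivative of $\Phi$ sends $(\dot H,\dot B,0)$ to the matrix with blocks $\dot H$, $\dot B\bar H$, $0$. Hence the space $\{(\dot H,\dot B):\dot B\bar H\in\mathcal E\}$ has an $m$-dimensional subspace $\mathcal B$ on which the derivative of $T\Phi$ is bijective.

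Complete a basis of $\mathcal B$ to a basis of the whole $(H,B)$-space by coordinate vectors $w_1,\dots,w_{d(r)}$. The $B$-component of each $w_i$ has at most one nonzero entry. By the implicit function theorem, the solutions of $T\Phi=b$ near $(\bar H,0,0)$ are
$$(H,B)=(\bar H,0)+\sum_i\xi_iw_i+\beta(\xi,Y),$$
where $\beta$ is analytic with values in $\mathcal B$. This defines $\Psi$ and gives (i).

The range of (3) is the graph of $B$ plus $0\oplus\operatorname{range}Y$. The left side of (2) is therefore at most $\operatorname{rank}(B'-B)+\nu(Y,Y')$. Finally, $B'-B$ is the sum of an element of $\mathcal E\bar H^{-1}$ and one matrix of rank at most one for each changed coordinate. □

PROPOSITION 3.4. *Let $\bar x$ be as in Lemma 3.3. There is $C>0$ such that every feasible $x$ near $\bar x$ admits a feasible $x'$ with*
$$\nu(x,x')\le k,\qquad\langle c,x'-x\rangle\ge\Delta(x)^2/C .$$
*In particular, $\kappa(\bar x)\le k$ if $\bar x$ is basic and not optimal.*

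*Proof.* Let $x^*$ be optimal and put $f=\langle c,\Psi\rangle$. Fix $\theta_0\in(0,1]$ so small that, for all feasible $x=\Psi(\xi,Y)$ near $\bar x$, the points $x+\theta(x^*-x)$ with $0\le\theta\le\theta_0$ lie in the chart. Let $(\xi(\theta),Y(\theta))$ be their coordinates. The derivative $(\dot\xi,\dot Y)$ at $\theta=0$ is bounded uniformly in $x$. The Schur complement is matrix concave, so
$$W:=Y+\theta_0\dot Y\succeq Y(\theta_0)\succeq0 .$$

Let $g$ and $\Lambda$ be the gradients of $f$ with respect to $\xi$ and $Y$ at $(\xi,Y)$. Then
$$\theta_0\Delta(x)=\theta_0\,g^T\dot\xi+\langle\Lambda,W\rangle-\langle\Lambda,Y\rangle .$$
We may assume $\Delta(x)>0$. One of the numbers $|g_i|$, $\lambda_{\max}(\Lambda)$, $-\langle\Lambda,Y\rangle$ is then at least $\Delta(x)/C_1$, with $C_1$ independent of $x$. These numbers are the derivatives of $f$ in the directions
$$(\pm e_i,0),\qquad(0,vv^T),\qquad(0,-Y),$$
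where $v$ is a leading unit eigenvector of $\Lambda$.

Each direction is bounded and stays feasible for a step of fixed length. By (2), each gives $\nu\le k$. The second derivatives of $f$ are bounded near the origin, so a step of length $\Delta(x)/C_2$, with $C_2$ large, yields the stated gain. □

*Analogy with standard LP.* At a vertex with $s$ vanishing basic variables, the positive columns are completed to a basis by $s$ further columns, and each of them costs one new variable. In (3), a single new vector can carry $\max(r,q)$ independent entries of $B$. These entries are also unrestricted in sign, so they cannot block a step.

### 3.3. Generic Right-Hand Side

*Proof of Theorem 3.1(b).* Fix $T$. The positive semi-definite matrices of rank $r$ form a manifold whose tangent space at $x$ is $\{u:u_{22}=0\}$. By Sard's theorem, almost every $b$ is a regular value of $T$ on all these manifolds (the usual transversality argument, see [11]).

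For such $b$, the space of all $(q,r)$ matrices is a completion at every feasible point, and its rank is at most $r$. Proposition 3.4 gives $\kappa\le r+1$. Together with Proposition 3.2, this yields
$$\kappa^2=t(\kappa-1)+t(\kappa)\le t(r)+s(x)+1=m+1 .$$

For the lower bound, let $k=\lfloor\sqrt{m+1}\rfloor$. We may assume $r:=k-1\ge1$. Partition the variable into blocks of sizes $r$, $1$, $r$ and $n-2r-1\ge4$:
$$x=\begin{bmatrix}H&g&Q^T&E^T\\ g^T&\sigma&*&*\\ Q&*&*&*\\ E&*&*&*\end{bmatrix}.$$
Let $Tx$ consist of $H$, $g$, $Q+Q^T-2\sigma I$, and $m-(k^2-1)$ entries of $E$. The first three items have $2t(r)+r=k^2-1$ components. There are enough entries in $E$, since $m-(k^2-1)\le2k\le4r$. The objective is $\sigma$ minus the sum of the last $n-r-1$ diagonal entries.

Take any $b$ close to $(I,0,0,0)$. A feasible solution has value at most $\sigma-\operatorname{trace}(QH^{-1}Q^T)$, and $\|Q\|\ge\sigma-O(1)$. So $\sigma$, and then the whole trace, is bounded on each level set. Thus Assumption A holds.

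The least feasible $\sigma$ is $\sigma_0=g^TH^{-1}g$. Let $x$ be a best feasible solution with $\sigma=\sigma_0$. The Schur complement of $H$ in $x$ is zero, since otherwise replacing it by zero would preserve $Tx$ and $\sigma$ and increase the value. Hence $x$ has rank $r$. It is basic, because an element of $D(x)$ is determined by its block $H$.

As $b\to(I,0,0,0)$, the value of $x$ is at most $\sigma_0\to0$. On the other hand, there are feasible solutions with $\sigma=1/(2r)$ whose values tend to $\sigma-r\sigma^2=1/(4r)$. So $x$ is not optimal.

A better solution $x'$ has $\delta:=\sigma'-\sigma_0>0$. The leading principal submatrix of order $2r+1$ of $x'-x$ is
$$\begin{bmatrix}0&0&\delta I+Z^T\\0&\delta&*\\ \delta I+Z&*&*\end{bmatrix},\qquad Z^T=-Z.\tag{4}$$
Let $(v_1,v_2,v_3)$ be a null vector of the corresponding submatrix of $x+x'$. It is annihilated by the submatrices of both $x$ and $x'$, and therefore by (4). Since $\delta I+Z^T$ is invertible, $v_3=0$, and then $v_2=0$. Now $Hv_1=0$, so $v_1=0$.

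Thus $\operatorname{rank}(x+x')\ge2r+1$. Consequently $\kappa(x)\ge k$ for an open set of right-hand sides. □

### 3.4. Generic Constraints: the Upper Bound

A generic $T$ has a completion of small rank at any one prescribed point. The difficulty is to obtain one at *all* feasible points, whose ranges vary in a Grassmannian of dimension $rq$. This calls for a sharp codimension estimate.

Let $1\le s\le\alpha\beta$ and $k=\lceil s/\alpha\rceil$. Call a tuple $(M_1,\dots,M_s)$ of $(\alpha,\beta)$ matrices *deficient* if $M_1G,\dots,M_sG$ are linearly dependent for every $(\beta,k)$ matrix $G$. For $k=1$ this is local linear dependence, on which see [10].

LEMMA 3.5. *The deficient tuples form an algebraic cone of codimension at least $\alpha\beta-s+1$.*

This is also the codimension of the linearly dependent tuples, so it cannot be improved.

*Proof.* Deficiency means that certain minors vanish identically in $G$. It is therefore defined by homogeneous equations, the same over the real and the complex numbers. It suffices to treat the complex cone. We exhibit a linear space of dimension $\alpha\beta-s+1$ that meets it only at $0$.

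Identify a matrix with a polynomial in $\zeta$ of degree less than $\alpha\beta$. The entry $(i,j)$, for $0\le i<\alpha$ and $0\le j<\beta$, is the coefficient of $\zeta^{i+\alpha j}$. Consider the tuples
$$(p,\ \zeta p,\ \dots,\ \zeta^{s-1}p),\qquad\deg p\le\alpha\beta-s .$$
Suppose one of them is deficient with $p\neq0$, and let $\zeta^a$ be the lowest monomial of $p$.

For $\lambda\ne0$, the substitution $\zeta\mapsto\lambda\zeta$ rescales the rows and columns of the matrices. It thus preserves deficiency, as does rescaling each member of the tuple. After such a rescaling, letting $\lambda\to0$ shows that $(\zeta^a,\dots,\zeta^{a+s-1})$ is deficient.

This last tuple consists of $s$ distinct matrix units, at most $k$ of them in any one row. Take a Vandermonde matrix $G$ in which any $k$ rows are independent. The product of the unit $(i,j)$ with $G$ has row $j$ of $G$ as its row $i$, and zeros elsewhere. These $s$ products are independent, a contradiction. □

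THEOREM 3.6. *For $(T,b)$ outside a semi-algebraic set of positive codimension, every feasible solution $x$ has rank $r\ge r_-$ and a completion of rank at most*
$$\left\lceil\frac{s(x)}{\max(r,n-r)}\right\rceil\le r_- .$$
*Consequently, for every objective satisfying Assumption A, a non-optimal basic solution of rank $r$ satisfies*
$$\kappa(x)\le1+\left\lceil\frac{m-t(r)}{\max(r,n-r)}\right\rceil\qquad\text{and}\qquad\kappa(x)\le\mu .\tag{5}$$

*Proof.* Fix $r$ and $s\ge1$, and put $\ell:=t(r)-m+s$. For an $r$-dimensional subspace $V$, let $D_V$ be the space of symmetric matrices with range in $V$. Consider the data for which
$$\dim TD_V=m-s,\qquad b\in TD_V.\tag{6}$$
Every feasible $x$ with range $V$ and degeneracy $s$ gives (6). The first condition requires $\ell\ge0$ and has codimension $s\ell$. The second adds codimension $s$.

The subspace $V$ varies in dimension $rq$. By the dimension theory of semi-algebraic sets [3], we may discard any semi-algebraic condition that has codimension greater than $rq$ for each $V$. We may thus assume that (6) occurs only when
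$$s(\ell+1)\le rq.\tag{7}$$

Now fix $V$, $b$ and the restriction of $T$ to $D_V$, subject to (6) and (7). Choose a basis $y_1,\dots,y_s$ of $(TD_V)^\perp$, and put $M_i=(T^*y_i)_{21}$. The tuple $(M_i)$ is a surjective linear function of the remaining part of $T$. Transpose the $M_i$ if $r>q$, and apply Lemma 3.5 with $\alpha=\max(r,q)$ and $\beta=\min(r,q)$. Deficiency together with (6) has codimension at least
$$s\ell+s+(rq-s+1)>rq .$$
So it too may be discarded, for each of the finitely many pairs $(r,s)$.

Suppose $q\ge r$, and choose $G$ with $\lceil s/q\rceil$ columns such that the $M_iG$ are independent. Let $\mathcal E$ be the space of all $(q,r)$ matrices $WG^T$. A vector orthogonal to $T\{u:u_{21}\in\mathcal E,\ u_{22}=0\}$ has the form $\sum a_iy_i$ with $\sum a_iM_iG=0$, so it is zero. Hence $\mathcal E$ is a completion of the required rank. If $r>q$, use the matrices $GW^T$ instead. If $s=0$, take $\mathcal E=\{0\}$ and note that (7) holds trivially.

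By (7), $m-t(r)\le s\le rq$, so $r\ge r_-$. Write $r=r_-+j$. The inequality $d(r_-)\ge0$ reads
$$m-t(r)\le r_-q-t(j).$$
If $s>r_-q$, then $\ell>t(j)\ge j$, and hence $s(\ell+1)>r_-(j+1)q\ge rq$. This contradicts (7). So $s\le r_-q$, and the completion has rank at most $r_-$.

Finally, (5) follows from Proposition 3.4 and from $\kappa(x)\le n-r\le n-r_-$. □

### 3.5. Generic Constraints: the Lower Bound

We plant a non-degenerate critical point on the manifold of rank-$r$ matrices, so that it survives perturbation. This device is used in [12] to produce spurious Burer–Monteiro points.

THEOREM 3.7. *Let $q=n-r$, $1\le k\le\min(r,q-1)$ and*
$$0\le d(r)<(q-k)(r+1-k).\tag{8}$$
*For all $(T,b,c)$ in some nonempty open set, the feasible set is compact and has a non-optimal basic solution $x$ of rank $r$ with $\kappa(x)>k$.*

*Proof.* The $(q-1,r)$ matrices of rank less than $k$ form an algebraic cone of codimension $(q-k)(r+1-k)$. By (8), a generic subspace of dimension $d(r)+1$ meets this cone only at $0$. Adding a zero first row gives a space $\mathcal L=\mathcal L_0\oplus RB_0$ of $(q,r)$ matrices, with $\dim\mathcal L_0=d(r)$, whose nonzero elements have rank at least $k$.

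Let $(T^0,b^0)$ be the system of $t(r)+rq-d(r)=m$ equations
$$x_{11}+(\operatorname{trace}x_{22})I=I,\qquad x_{21}-(\operatorname{trace}x_{22})B_0\in\mathcal L_0 .\tag{9}$$
Let the only nonzero block of $c^0$ be $c^0_{22}=\operatorname{diag}(\eta,-1,\dots,-1)$. As $\eta\downarrow0$, the set
$$\mathcal Y=\{Y\succeq0:\operatorname{trace}Y=1,\ \langle c^0_{22},Y\rangle\ge0\}$$
shrinks to $e_1e_1^T$. By compactness of the unit sphere of $\mathcal L$, we can fix $\eta>0$ such that
$$\operatorname{rank}[\,B\mid Y\,]>k\qquad\text{for all }B\in\mathcal L\setminus\{0\},\ Y\in\mathcal Y.\tag{10}$$

The trace of the first equation in (9) has a positive definite coefficient matrix, so the feasible set is compact for all nearby data. There is a positive definite feasible solution of positive value: take $x_{21}=\epsilon B_0$ and $x_{22}=\epsilon Y$, with $\epsilon$ small and $Y\succ0$ of trace one close to $e_1e_1^T$. Since $T^0$ is onto, nearby data have a feasible solution close to this one.

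Let $x^0=\operatorname{diag}(I,0)$, and use the coordinates $\Phi(H,B,0)$ on the rank-$r$ manifold. At $x^0$, the derivative of the constraints is onto and has kernel $0\times\mathcal L_0$. The objective $\langle c^0_{22},BHB^T\rangle$ has zero gradient, and its Hessian on that kernel is $-2\|\dot B\|^2$. The Lagrange equations therefore have a nonsingular Jacobian at $x^0$, with multiplier $0$.

For nearby data, the implicit function theorem gives a feasible $x$ of rank $r$ near $x^0$ and a multiplier $y$ near $0$. In blocks adapted to $x$, the matrix $\pi=c-T^*y$ satisfies $\pi_{11}=0$ and $\pi_{21}=0$. By continuity, $x$ is basic and not optimal.

Suppose that, along a sequence of data tending to $(T^0,b^0,c^0)$, there were better solutions $x'$ with $\nu(x,x')\le k$. Use adapted bases converging to the standard one, and put $u=x'-x$. Then $\langle\pi_{22},u_{22}\rangle=\langle c,u\rangle>0$. Along a subsequence,
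$$u_{22}/\operatorname{trace}u_{22}\to Y\in\mathcal Y,\qquad u/\|u\|\to\bar u\in N(T^0),\qquad\bar u_{22}\succeq0 .$$
By (9), $\bar u_{21}\in\mathcal L$. If $\bar u_{21}$ were zero, then $\operatorname{trace}\bar u_{22}=0$ and so $\bar u=0$, which is impossible. By (1) and semicontinuity of the rank, $\operatorname{rank}[\,\bar u_{21}\mid Y\,]\le k$. This contradicts (10). □

*Proof of Theorem 3.1(c).* The upper bound is (5). For the lower bounds, take $r=r_-$ and $\delta=|n-2r_--1|$. The numbers $r+1$ and $q$ are $\mu$ and $\mu+\delta$ in some order. Since $d(r-1)<0$, we have $d(r)\le q\le\mu+\delta$. For $j\geq1$, Theorem 3.7 with $k=\mu-j$ gives
$$d(r)<j(j+\delta)\ \Longrightarrow\ K_2\ge\mu-j+1,$$
the conclusion being trivial when $j\ge\mu$.

The hypothesis always holds for $j=\lfloor\sqrt\mu\rfloor+1$. It holds for $j=2$ if $n\ge3r_-$, because then $\delta\ge\mu-2$. It holds for $j=1$ if $d(r)\le\delta$. Finally, if $3\le m\le n$, then $r_-=1$, $\mu=2$ and $d(1)=n-m\le n-3=\delta$. □

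*Remark 3.1:* For $\mu\ge2$, the inequality $d(r_--1)<0$ gives $m>\frac32(\mu-2)^2$. Hence $K_2<2+\sqrt{2m/3}$ for every $n$. For $m=3t(j)$ and $n=2j+1$, part (c) gives $K_2=j+1>\sqrt{2m/3}$. So the sharp growth rates in $m$ alone, for the three settings, are $\sqrt{2m}$, $\sqrt m$ and $\sqrt{2m/3}$.

## 4. A SIMPLEX ALGORITHM WITH FEW ENTERING VECTORS

Fix $k\ge1$ and $\gamma\in(0,1)$, and let $x$ be a basic solution.

*Step 0.* Let $\Gamma(x)$ be the supremum of $\langle c,x'-x\rangle$ over all $k$-pivots $x\to x'$. If $\Gamma(x)=0$, STOP.

*Step 1.* Perform a $k$-pivot with gain at least $\gamma\Gamma(x)$, and return to Step 0.

This is a relaxed greatest-improvement rule. It is conceptual: we make no claim about the cost of selecting the pivot.

ASSUMPTION B: *Every feasible solution has a completion of rank at most $k-1$.*

By Theorem 3.6, almost every $(T,b)$ satisfies B with $k=r_-+1$, and every such pivot is then a $\mu$-pivot. The Appendix gives a structured example with $k=2$.

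An optimal solution $x^*$ is *strictly complementary* if some $z=T^*y-c\succeq0$ has $\ker z=\operatorname{range}x^*$. Uniqueness and strict complementarity hold for almost all strictly feasible primal–dual data [1].

THEOREM 4.1. *Suppose that A and B hold.*

*(a) The algorithm either stops at an optimal solution or generates iterates $x_i$ with $\Delta(x_i)=O(1/i)$.*

*If moreover the optimal solution $x^*$ is unique and strictly complementary, then:*

*(b) $\Delta(x_i)=O(\rho^i)$ for some $\rho<1$;*

*(c) from every basic solution, some finite sequence of strictly improving $k$-pivots ends at $x^*$.*

The constants depend on the data, on $\gamma$ and on the starting point. Part (c) rests on the following lemma.

LEMMA 4.2. *Let $\phi$ be smooth near $0\in R^d$, with $\nabla\phi(0)=0$ and Hessian $A\succ0$ at $0$. Given a neighborhood $U$ of $0$, every point close enough to $0$ can be taken to $0$ by finitely many steps in $U$, each of which changes one coordinate and strictly decreases $\phi$.*

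*Proof.* We work in a small sublevel set on which $\phi$ is convex. By induction on $d$, it is enough to reach a coordinate hyperplane. For $0<\omega<2$, put
$$\sigma_i(\xi)=\xi-\omega A_{ii}^{-1}\,\partial_i\phi(\xi)\,e_i .$$
By Taylor's formula, for $\xi$ near $0$ the map $\sigma_i$ either fixes $\xi$ or strictly decreases $\phi$. As $\omega\to2$, its derivative at $0$ tends to the $A$-orthogonal reflection $R_i=I-2e_ie_i^TA/A_{ii}$.

The closure of the group generated by the $R_i$ is compact. The Haar average of any orbit is fixed by every $R_i$, so it lies in $\ker A=\{0\}$. Hence, if $\xi_j\neq0$, some finite product $R$ of the $R_i$ satisfies $\xi_j(R\xi)_j<0$. By compactness, there are $\epsilon>0$ and finitely many pairs $(R,j)$ such that every unit vector satisfies $\xi_j(R\xi)_j\le-2\epsilon$ for one of them.

Fix $\omega$ close to $2$. For every sufficiently small $\xi\ne0$, one of the corresponding products $\sigma$ of the $\sigma_i$ then satisfies $\xi_j\,\sigma(\xi)_j\le-\epsilon\|\xi\|^2$. Apply its factors in turn, omitting those that do not move the point. Some step reaches or crosses the hyperplane $\xi_j=0$. Stop the first such step on the hyperplane. By convexity it still strictly decreases $\phi$. □

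*Proof of Theorem 4.1.* (a) Cover the compact level set of the starting point by finitely many neighborhoods from Proposition 3.4. After purification we obtain $\Gamma(x)\ge\Delta(x)^2/C$ at every basic solution in that set. So the algorithm stops only at an optimum. As long as the iterates are not optimal,
$$1/\Delta(x_{i+1})\ge1/\Delta(x_i)+\gamma/C .$$

(b) By (a) and uniqueness, $x_i\to x^*$, and $x^*$ is basic. In the chart of Lemma 3.3 at $x^*$,
$$\Delta=\langle z,x\rangle=\langle z_{22},BHB^T\rangle+\langle z_{22},Y\rangle,\qquad z_{22}\succ0 .$$
Put $\phi(\xi)=\Delta(\Psi(\xi,0))$. Then $\phi$ and $\nabla\phi$ vanish at $0$, and the Hessian in a direction $\dot\xi$ is $2\langle z_{22},\dot B\bar H\dot B^T\rangle$. If $\dot B=0$, the derivative of $\Psi$ in that direction lies in $D(x^*)\cap N(T)=\{0\}$, so $\dot\xi=0$. The Hessian is thus positive definite. It follows that, near $0$, a step in one coordinate reduces $\phi(\xi)$ to at most $(1-\epsilon)\phi(\xi)$, for a fixed $\epsilon>0$.

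The gradient of $\Delta$ with respect to $Y$ at the origin is $z_{22}\succ0$. So near the origin $\Delta(\Psi(\xi,Y))\ge\phi(\xi)$ for $Y\succeq0$, with strict inequality if $Y\neq0$. By (2), setting $Y$ to $0$ and changing one coordinate of $\xi$ gives $\nu\le k$. Therefore $\Gamma(x)\ge\epsilon\Delta(x)$ near $x^*$, which proves (b).

(c) Run the algorithm until it is close to $x^*$. The points $\Psi(\xi,0)$ have the same rank as $x^*$, so they are basic for small $\xi$. At most one improving $k$-pivot makes $Y=0$. Now apply Lemma 4.2 to $\phi$. By (2), each of its steps is a $k$-pivot. □

*Remark 4.1:* The length of the path in (c) cannot be bounded in terms of $n$ and $m$, even for generic data. Take $n=m=20$, so that $\mu=2$ and $r_+=5$. Use diagonal blocks of sizes $4,4,12$. Require the first two to be $(1-\tau)I$ and $\tau I$ for some $\tau$, and the third to have trace $\epsilon$. These are $20$ equations. Maximize $\tau$.

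A $2$-pivot has $\operatorname{rank}(x+x')\le7$. For $\epsilon=0$, two feasible solutions with this property share a nonzero null vector $(v,w)\in R^4\times R^4$. Both then satisfy $(1-\tau)\|v\|^2=\tau\|w\|^2$, so they have the same value. Given $L$, compactness shows that for all sufficiently close data every $2$-pivot gains less than $1/(2L)$. For small $\epsilon>0$ there are positive definite solutions of values $0.1$ and $0.9$. Hence, on an open set of data, the worst vertex is more than $L$ such pivots away from the optimum.

## 5. CONCLUSION

The number of vectors that must enter a semi-definite basis is governed by the upper end of the Pataki range for arbitrary data, and by its lower end for generic data. Perturbing only the right-hand side gains a factor $\sqrt2$ and, for large $n$, no more. For generic constraints, the small pivots also suffice for global convergence.

We have not determined $K_2$ exactly for every pair $(n,m)$. The proof of Theorem 3.7 works with any real space of matrices whose nonzero elements have rank at least $k$. Hurwitz–Radon families show that such spaces can exceed the generic dimension, so the remaining cases may depend on topological invariants. The efficient selection of the pivots is also left open.

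## APPENDIX

We illustrate the results on the Max-Cut relaxation, where $n\ge3$, $Tx=\operatorname{diag}(x)$ and $b=(1,\dots,1)$. For these particular constraints, Assumption B can be checked directly.

*1. Two vectors suffice.* Let $x$ be feasible. Its diagonal is positive, so its range contains a vector $g$ with no zero entry. The matrices $u=wg^T+gw^T$, for $w\in R^n$, have $u_{22}=0$, and their blocks $u_{21}$ form a linear space of matrices of rank at most one. Their diagonals $(2w_ig_i)_i$ fill $R^n$. So B holds with $k=2$, and Theorem 4.1 applies to every objective. At a rank-one vertex, Proposition 3.2 alone would allow about $\sqrt{2n}$ entering vectors.

*2. One vector does not suffice.* At a cut matrix $x=vv^T$, with $v\in\{\pm1\}^n$, the space $S(x)$ consists of the matrices with constant diagonal. Its positive semi-definite elements of rank one are multiples of cut matrices. By Remark 2.1, a $1$-pivot from a cut leads to another cut. Hence $\kappa(x)=2$ at every best cut, unless the relaxation is exact.

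For instance, take $n=3$ and
$$c=\begin{bmatrix}0&-1&-1\\-1&0&-1\\-1&-1&0\end{bmatrix},\quad x=\begin{bmatrix}1&1&-1\\1&1&-1\\-1&-1&1\end{bmatrix},\quad x^*=\begin{bmatrix}1&-\frac12&-\frac12\\-\frac12&1&-\frac12\\-\frac12&-\frac12&1\end{bmatrix}.$$
The basic solution $x$ has value $2$ and admits no improving $1$-pivot. A single $2$-pivot leads to the optimal solution $x^*$, of value $3$.
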